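# Triplet Comparisons Can Lose Almost All of the Bayes Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

In *classification via triplet comparison*, three instances receive hidden random labels. The learner sees only whether the first label is closer to the second than to the third, under a known distance between classes. Zhang et al. (2020) showed that maximum likelihood is then at most consistent up to a permutation of classes. We show that far more than a permutation can be lost.

For every $\varepsilon>0$, we construct a Euclidean distance and finitely many label distributions of Bayes accuracy $1/4$ such that every learner has expected accuracy at most $\varepsilon$ on one of them. This holds at every sample size and after the best permutation. The number of classes is polynomial in $1/\varepsilon$.

On finite feature spaces, we also prove that the constant $1/4$ cannot be replaced by any number above $1/2$. Moreover, the Bayes classifier is learnable up to a permutation under every distance if each instance has a label of probability above $2/3$, and $2/3$ is sharp. Finally, a ten-class Euclidean example shows that linearly independent class probabilities do not ensure identifiability.

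## 1 Introduction

Comparisons are a useful form of supervision when individual labels are private or costly. They usually cannot reveal the names of the classes, so a classifier trained on them is evaluated after its outputs have been matched to the true classes. One would hope that the names are all that is lost.

For pairwise similarity, there are good reasons for this hope. With two classes, similarities determine the posterior up to exchanging the classes (Breuel, 2007), and minimizing the pairwise error minimizes the clustering error (Bao et al., 2022). With more classes, Hsu et al. (2019) proposed a likelihood method. Nguyen et al. (2023) proved that it identifies the posterior up to a permutation under an anchor or scattering condition.

For triplet comparison, less is known. Cui et al. (2020) treated binary classification. Zhang et al. (2020) introduced the multiclass model with an arbitrary dissimilarity $d$ between classes, and Wei et al. (2023) developed a risk estimator for it.

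Proposition 6 of Zhang et al. shows that permutations preserving $d$ leave the likelihood unchanged. Its proof includes a three-class example with further ambiguity, but the features in that example are independent of the labels, so every constant classifier is optimal after relabelling. Their experiments suggest that the method works when the labels are fairly unambiguous. To our knowledge, it was not known how much accuracy can be lost under a general $d$, or how much label ambiguity can be tolerated.

Our contributions are as follows. First, we construct problems of Bayes accuracy $1/4$ on which no method can guarantee any fixed positive accuracy (Theorem 3). Second, we show that no such construction exists above $1/2$ (Theorem 4), and we find the exact confidence threshold for recovering the Bayes classifier (Theorem 5). Third, we show that pairwise similarity and the 0–1 distance do not suffer this collapse (Proposition 6), and that a rank condition does not restore consistency up to a permutation (Theorem 7).

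**Table 1: Worst-case accuracy from triplet comparisons over all dissimilarities.** Feature spaces are finite, and positive results are asymptotic in the sample size.

| Assumption on the labels | Accuracy after the best permutation |
|---|---|
| Bayes accuracy $1/4$ | No positive guarantee |
| Bayes accuracy at least $1/2+\delta$ | A positive guarantee depending only on $\delta$ |
| Top probability at least $b$ everywhere, with $b<2/3$ | Can be $1/16$ below the Bayes accuracy |
| Top probability above $2/3$ everywhere | The Bayes accuracy |

## 2 Problem setting

### 2.1 Notation

The feature space $\mathcal X$ is finite and has a known distribution $\mu$ of full support. A *posterior* $p$ assigns to each $x$ a probability vector $p(x)=(p_1(x),\dots,p_C(x))$ on the classes. The accuracy of a classifier $h:\mathcal X\to\{1,\dots,C\}$ and the Bayes accuracy are
$$
\operatorname{acc}_p(h)=\max_{\sigma}\mathbb E\,p_{\sigma(h(X))}(X),\qquad B(p)=\mathbb E\max_c p_c(X),
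$$
where $\sigma$ ranges over permutations. This is the performance measure used by Zhang et al. We write $[\cdot]$ for the Iverson bracket, and $e_x$ or $e_c$ for a point mass.

### 2.2 Assumptions

**Assumption 1 (Sampling).** Features are drawn independently from $\mu$. Given the features, the labels $Z_i\sim p(X_i)$ are independent.

**Assumption 2 (Dissimilarity).** The function $d$ satisfies $d(i,i)=0<d(i,j)$ for $i\ne j$.

A *learner* receives $N$ independent observations and returns a classifier $\widehat h_N$. It may be randomized, knows $d$, and has unlimited computation.

### 2.3 Aggregate function

An observation consists of $X_1,X_2,X_3$ and $Y=[d(Z_1,Z_2)<d(Z_1,Z_3)]$. Its distribution is determined by the *triplet law*
$$
F_p(x_1,x_2,x_3)=\sum_{i,j,k}[d(i,j)<d(i,k)]\,p_i(x_1)p_j(x_2)p_k(x_3).
$$
Posteriors with the same law are *equivalent*. The maximizers of the expected log-likelihood are exactly the posteriors equivalent to the truth. We use two elementary operations.

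**Euclidean realization.** Every symmetric $d$ can be replaced by a Euclidean distance without changing any comparison. Indeed, for small $\eta>0$, the matrix $I-\eta\,(d(i,j))_{i,j}$ is positive definite. It is the Gram matrix of unit vectors whose squared distances are $2+2\eta d(i,j)$ for $i\neq j$. It therefore suffices to construct symmetric examples.

**Blocks.** Take several models on $\mathcal X$ with disjoint class sets and laws $F_j$. Give all pairs of classes in different blocks one common distance, larger than every distance within a block. Draw the label from block $j$ with probability $w_j$, independently of the feature. The resulting law is
$$
F=\sum_j w_j^3F_j+\sum_jw_j^2(1-w_j). \tag{1}
$$
To see this, note that $Y=1$ requires $Z_1$ and $Z_2$ to share a block. If they do, then $Y=1$ whenever $Z_3$ lies elsewhere.

All remaining proofs are in Appendix A.

## 3 Lower bound

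**Theorem 3 (Triplet comparison can lose almost all accuracy).** For every prime $q$, there are a uniform feature space of size $q^2$, a Euclidean distance on $C=O(q^{7/2})$ classes, and $q+1$ equivalent posteriors $p^t$ such that:

1. $\max_c p^t_c(x)=1/4$ for all $t$ and $x$.
2. Every learner, at every sample size, satisfies
$$
\frac1{q+1}\sum_t\mathbb E_{p^t}\operatorname{acc}_{p^t}(\widehat h_N)\le\frac1{2\sqrt q}.
$$

The features are the points of the affine plane $\mathbb F_q^2$, and $t$ is one of its $q+1$ directions. Under $p^t$, the Bayes label of $x$ is the line through $x$ in direction $t$. We design the remaining label probability to erase every trace of $t$ from the triplet law. For each $t$ we use two blocks.

**The line block** has weight $1/4$. Its classes are the $q$ lines in direction $t$, at mutual distance $1$. Each point receives the line containing it.

**The noise block** has weight $3/4$. Its classes are pairs $(x,\omega)$ with $1\le\omega\le M=18\lceil\sqrt q\,\rceil$. The point $x$ receives $(x,\omega)$ with $\omega$ uniform.

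We arrange that the distance from a fixed noise label of $x$ to a random noise label of $x'$ is the roll of a nine-sided die. Fix distinct numbers $\epsilon_s\in(0,1)$, one for each direction $s$.

**Table 2: The dice.**

| Relation of $x'$ to $x$ | Die | Faces |
|---|---|---|
| Equal | $D_0$ | $1,1,1,4,4,4,7,7,7$ |
| Different, in direction $t$ | $D_*$ | $2,2,2,2,3,6,8,9,9$ |
| Different, in direction $s\ne t$ | $D_s$ | $2,2,4$, three copies of $5-\epsilon_s$, three of $5+\epsilon_s$ |

Since $M$ is even, the complete graph on $M$ vertices decomposes into perfect matchings. Hence there is a symmetric $M\times M$ array $L$ with $L(\omega,\omega)=1$ whose rows are permutations of $1,\dots,M$. For distinct classes, define $d((x,\omega),(x',\omega'))$ to be face number $\lceil9L(\omega,\omega')/M\rceil$ of the appropriate die. This is symmetric.

Finally, take one copy of this construction for every $t$, and join the copies as blocks. This gives a single dissimilarity, known to the learner. The posterior $p^t$ places all its weight on copy $t$.

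The zero probabilities are inessential. If copy $t$ receives weight $1-\eta$ and every other copy receives $\eta/q$, the posteriors remain equivalent by (1), and each accuracy changes by at most $\eta$.

Prescribing comparison probabilities through the faces of dice is a familiar idea from the study of intransitive dice (Conrey et al., 2016). Here the dice cancel the signal of the line block exactly, including on triplets with repeated features.

## 4 Consistency under an arbitrary dissimilarity

Our positive results use the probability of a tie. Call the nonempty level sets of $d(i,\cdot)$ the *spheres* about $i$, and denote their collection by $\mathcal S_i$. By Assumption 2, $\{i\}\in\mathcal S_i$.

For a signed measure $\alpha$ on $\mathcal X$, put $p_S(\alpha)=\sum_x\alpha(x)\sum_{c\in S}p_c(x)$. Define
$$
\begin{aligned}
\langle\alpha,\alpha'\rangle_x
&=\sum_{x_2,x_3}\alpha(x_2)\alpha'(x_3)\bigl(1-F_p(x,x_2,x_3)-F_p(x,x_3,x_2)\bigr)\\
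&=\sum_i p_i(x)\sum_{S\in\mathcal S_i}p_S(\alpha)p_S(\alpha').
\end{aligned} \tag{2}
$$
The first line shows that this form depends only on the triplet law. The second shows that it is positive semidefinite.

**Theorem 4 (No collapse above one half).** Let $0<\delta\le1/2$. For every finite feature space and every dissimilarity, there is a learner such that
$$
\liminf_{N\to\infty}\mathbb E_p\operatorname{acc}_p(\widehat h_N)\ge\frac{\delta^2}{8}e^{-8/\delta}
\qquad\text{whenever }B(p)\ge\frac12+\delta.
$$

This bound is small, but it does not depend on $\mathcal X$, $C$ or $d$. Thus the Bayes accuracy in Theorem 3 is within a factor of two of the largest possible.

For exact recovery, the threshold can be determined. Let
$$
\Delta(x,x')=\tfrac12\bigl(\|e_x-e_{x'}\|_x^2+\|e_x-e_{x'}\|_{x'}^2\bigr).
$$

**Theorem 5 (The threshold for Bayes consistency is two thirds).**

1. If $\max_cp_c(x)>2/3$ for all $x$, then $\Delta(x,x')<2/9$ when $x,x'$ have the same Bayes label, and $\Delta(x,x')>2/9$ otherwise. Consequently, on a finite feature space, a learner that does not even know $d$ recovers the Bayes classifier up to a permutation, with probability tending to one.
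2. For every $b<2/3$, there are a two-point feature space, a Euclidean distance, and two equivalent posteriors with top probability at least $b$ everywhere such that the following holds. Every learner, at every sample size, has expected accuracy at most $B(p)-1/16$ for one of them.

## 5 Realizations with additional structure

### 5.1 Pairwise similarity and special distances

Pairwise similarity reveals $[Z_1=Z_2]$. Call $d$ *tie-free* if every sphere is a single class.

**Proposition 6 (Observations that do not collapse).** On a finite feature space, pairwise similarity admits a learner with
$$
\liminf_{N\to\infty}\mathbb E_p\operatorname{acc}_p(\widehat h_N)\ge B(p)^2\qquad\text{for every }p.
$$
The same holds for triplet comparison under any tie-free $d$. Under the 0–1 distance $d(i,j)=[i\ne j]$, it holds with $B(p)^2/9$.

On the problems of Theorem 3, pairs therefore guarantee asymptotic accuracy $1/16$, while triplets guarantee at most $1/(2\sqrt q)$. The proposition also shows that the ties in our construction are necessary, and that the distance used in the experiments of Zhang et al. cannot produce the collapse.

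### 5.2 Full-rank posteriors

A posterior has *full rank* if the functions $p_1,\dots,p_C$ are linearly independent. Conditions of this kind give identifiability in many models with three observed views (Allman et al., 2009). The posteriors of Theorem 3 have more classes than feature values, so one might expect full rank to remove the ambiguity.

**Theorem 7 (Full rank does not give consistency up to a permutation).** There are a tie-free Euclidean distance on ten classes and a vector $v\in\{-1,1\}^{10}$ with zero sum such that
$$
A=I-\tfrac15vv^\top
$$
satisfies $F_{Ap}=F_p$ whenever $p$ and $Ap$ are posteriors. On eleven features, $p$ and $Ap$ can be chosen strictly positive and of full rank, with unique Bayes classifiers that do not agree under any permutation.

The reflection resembles the switching used to construct cospectral graphs (Godsil and McKay, 1982). Here it must fix an entire three-way comparison tensor.

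## 6 Conclusions

Under a general distance, the qualification "at most" in Proposition 6 of Zhang et al. can conceal almost all of the Bayes accuracy, and no change of estimator repairs this. Sufficiently confident labels do repair it, and the exact threshold for Bayes consistency is $2/3$.

We have not determined the largest Bayes accuracy at which a collapse can occur. Its supremum lies in $[1/4,1/2]$. We also do not know whether a collapse is possible at full rank.

## 7 Broader impact

These results are worst-case statements and do not predict failure on typical data. They show that a perfect fit to held-out comparisons does not certify a good classifier. Individually labelled validation data can be needed for more than naming the classes.

# Appendix

## A Proofs

### A.1 Proof of Theorem 3

There are $(q+1)(q+Mq^2)=O(q^{7/2})$ classes. At each point, one line has probability $1/4$, and every other class has probability at most $3/(4M)<1/4$. This proves the first assertion.

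**The posteriors are equivalent.** Fix $t$ and $x_1,x_2,x_3$. Let $r_2,r_3$ be the subscripts of the dice that Table 2 assigns to $(x_1,x_2)$ and $(x_1,x_3)$. The law of the line block is
$$
\chi=[r_2\in\{0,*\}]\,[r_3\notin\{0,*\}].
$$

In the noise block, condition on $Z_1$. Every row of $L$ is a permutation and $9$ divides $M$. The distances to $Z_2$ and $Z_3$ are therefore independent rolls of $D_{r_2}$ and $D_{r_3}$, except that a face $1$ of $D_0$ becomes $0$ when the labels coincide. All faces of the other dice are at least $2$, so this exception matters only if $x_1=x_2=x_3$. In that case neither block's law depends on $t$.

Otherwise, let $W$ count the pairs of faces, out of $81$, in which the face of $D_{r_2}$ is strictly smaller. Equation (1) gives
$$
F_{p^t}=\frac3{16}+\frac{\chi}{64}+\frac{27}{64}\cdot\frac W{81}
=\frac3{16}+\frac{W+3\chi}{192}.
$$
The following table lists all cases. Here $s,s'$ are distinct directions other than $t$.

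| Configuration | $(r_2,r_3)$ | $W$ | $\chi$ | $W+3\chi$ |
|---|---|---|---|---|
| $x_2=x_1\ne x_3$ | $(0,*)$ | $3(9+4+3)=48$ | 0 | **48** |
| | $(0,s)$ | $3(9+6+0)=45$ | 1 | **48** |
| $x_3=x_1\ne x_2$ | $(*,0)$ | $3(0+5+6)=33$ | 0 | **33** |
| | $(s,0)$ | $3(0+2+9)=33$ | 0 | **33** |
| Collinear, $x_2,x_3\ne x_1$ | $(*,*)$ | $20+4+3+2=29$ | 0 | **29** |
| | $(s,s)$ | $14+6+9=29$ | 0 | **29** |
| Not collinear | $(*,s)$ | $28+7=35$ | 1 | **38** |
| | $(s,*)$ | $10+4+24=38$ | 0 | **38** |
| | $(s,s')$ | $14+6+18=38$ | 0 | **38** |

The last column depends only on the first, which does not involve $t$. Hence all $p^t$ are equivalent.

**No classifier serves many directions.** Fix $h$ and put $H_c=h^{-1}(c)$. For each $t$, choose a permutation attaining $\operatorname{acc}_{p^t}(h)$. It matches the $q$ lines of direction $t$ to distinct outputs.

Over all directions, let $k_c$ be the number of lines matched to $c$, and let $I_c$ be the sum of $|\ell\cap H_c|$ over these lines. Then $k_c\le q+1$ and $\sum_ck_c=q(q+1)$. Moreover,
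$$
\frac1{q+1}\sum_t\operatorname{acc}_{p^t}(h)\le\frac3{4M}+\frac{\sum_cI_c}{4q^2(q+1)}. \tag{3}
$$

For $x\in H_c$, let $n(x)$ count the lines through $x$ that are matched to $c$. Distinct lines meet at most once, so $\sum_{x\in H_c}n(x)^2\le I_c+k_c^2$. Cauchy–Schwarz gives $I_c^2\le|H_c|(I_c+k_c^2)$, and hence
$$
I_c\le|H_c|+k_c\sqrt{|H_c|}. \tag{4}
$$
Since $\sum_ck_c^2\le q(q+1)^2$, another application gives $\sum_cI_c\le q^2+(q+1)q^{3/2}$. The right side of (3) is therefore at most
$$
\frac1{24\sqrt q}+\frac1{4(q+1)}+\frac1{4\sqrt q}\le\frac1{2\sqrt q}.
$$
The distribution of $\widehat h_N$ is the same for every $t$. Averaging over it proves the theorem. ∎

*Remark.* If many-to-one relabelling is allowed and $h$ uses $k$ outputs, (3) and (4) still hold with $k_c\le q+1$. They bound the average accuracy by $O(q^{-1/2})+\sqrt k/(4q)$. Constant accuracy then requires a number of outputs proportional to the number of feature values.

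### A.2 From laws to samples

**Lemma 8.** Let $\mathcal P$ be a compact set of posteriors and let $g:\mathcal P\to\mathbb R$ be continuous. Suppose that for each equivalence class there is a distribution $\lambda$ on classifiers such that $\mathbb E_{h\sim\lambda}\operatorname{acc}_p(h)\ge g(p)$ for all its members $p\in\mathcal P$. Then some learner satisfies $\liminf_N\mathbb E_p\operatorname{acc}_p(\widehat h_N)\ge g(p)$ for all $p\in\mathcal P$. The same holds for pairwise observations.

*Proof.* Estimate the law by empirical frequencies $\widehat F$, using zero for unseen tuples. Put
$$
\mathcal R_N=\{p'\in\mathcal P:\|F_{p'}-\widehat F\|_\infty\le N^{-1/3}\}.
$$
If this set is nonempty, draw a classifier from a distribution $\lambda$ maximizing
$$
\min_{p'\in\mathcal R_N}\bigl(\mathbb E_{h\sim\lambda}\operatorname{acc}_{p'}(h)-g(p')\bigr).
$$
Otherwise return any classifier.

With probability tending to one, $p\in\mathcal R_N$, and then every $p'\in\mathcal R_N$ satisfies $\|F_{p'}-F_p\|_\infty\le2N^{-1/3}$. By compactness, all such $p'$ lie within distance $o(1)$ of the members of $\mathcal P$ equivalent to $p$. By hypothesis and uniform continuity, the maximized quantity is at least $-o(1)$. Evaluating at $p'=p$ proves the lemma. ∎

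### A.3 Proof of Theorem 4

We use the following fact here and in the next proof. If probability vectors $P,Q$ both give mass at least $b$ to the same coordinate, then
$$
\|P-Q\|_2^2\le2(1-b)^2, \tag{5}
$$
because the positive and negative parts of $P-Q$ each have mass at most $1-b$.

Let $p^1,\dots,p^n$ be equivalent posteriors of Bayes accuracy at least $1/2+\delta$, with repetitions allowed. Let $h_t$ be a Bayes classifier for $p^t$. We will prove
$$
\frac1{n^2}\sum_{s,t}\operatorname{acc}_{p^t}(h_s)\ge\frac{\delta^2}8e^{-8/\delta}. \tag{6}
$$
This gives a good classifier against each finitely supported rational prior on such posteriors. There are finitely many classifiers, so continuity and the minimax theorem give one distribution on classifiers that is good for all of them. Lemma 8 then finishes the proof.

Put $b=(1+\delta)/2$, and define
$$
A_{t,c}=\{x:p^t_c(x)\ge b\},\qquad G_t=\bigcup_cA_{t,c}.
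$$
Since $b>1/2$, this union is disjoint and $h_t=c$ on $A_{t,c}$. From $1/2+\delta\le b+(1-b)\mu(G_t)$ we get $\mu(G_t)\ge\delta$.

For $x\in G_t$, write $A_t(x)=A_{t,h_t(x)}$. For $x\in G_s\cap G_t$, put
$$
u_{st}(x)=\mathbb E\bigl[p^t_{h_t(x)}(X')\mid X'\in A_s(x)\bigr],\qquad X'\sim\mu.
$$
Let $U(x)$ be the sum of $u_{st}(x)$ over ordered pairs with $x\in G_s\cap G_t$ and $\mu(A_s(x))\ge\mu(A_t(x))$.

**Step 1: accuracy bounds $U$.** The contribution of a fixed pair $(s,t)$ to $\mathbb E\,U(X)$ is
$$
\sum_{a,c}V_{ac}\,\mathbb E\bigl[[X\in A_{s,a}]\,p^t_c(X)\bigr],
$$
where $V_{ac}=\mu(A_{s,a}\cap A_{t,c})/\mu(A_{s,a})$ if $\mu(A_{s,a})\ge\mu(A_{t,c})>0$, and $V_{ac}=0$ otherwise.

Every row and column of $V$ sums to at most one. By Birkhoff's theorem, $V$ is entrywise dominated by a convex combination of permutation matrices. The contribution is thus at most $\operatorname{acc}_{p^t}(h_s)$, and
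$$
\mathbb E\,U(X)\le\sum_{s,t}\operatorname{acc}_{p^t}(h_s). \tag{7}
$$

**Step 2: an inequality at one point.** Fix $x\in G_t$. Let $c=h_t(x)$, and let $m_t$ be $\mu$ conditioned on $A_t(x)$. We claim that every probability measure $\alpha$ on $\mathcal X$ satisfies
$$
\langle e_x-\alpha,m_t-\alpha\rangle_x\ge\frac\delta2-2p^t_{\{c\}}(\alpha). \tag{8}
$$

Evaluate (2) using $p^t$. For a fixed class $i$ and $S\in\mathcal S_i$, write $P_S=p^t_S(e_x)$, $Q_S=p^t_S(m_t)$ and $R_S=p^t_S(\alpha)$. Both $P$ and $Q$ give mass at least $b$ to the sphere containing $c$. Also,
$$
(P_S-R_S)(Q_S-R_S)\ge-\tfrac14(P_S-Q_S)^2.
$$
By (5), the sum of the left side over any collection of spheres about $i$ is at least $-(1-b)^2/2$.

For $i=c$, treat the sphere $\{c\}$ separately. It contributes at least $b^2-2p^t_{\{c\}}(\alpha)$. The weight of this $i$ lies in $[b,1]$, so the left side of (8) is at least
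$$
b^3-\tfrac12(1-b)^2-2p^t_{\{c\}}(\alpha).
$$
Finally, $b^3\ge(1+3\delta)/8$ and $(1-b)^2/2\le(1-\delta)/8$. This proves (8).

**Step 3: telescoping.** Fix $x$, and let $k=k(x)$ count the indices $t$ with $x\in G_t$. Renumber them $1,\dots,k$ in nonincreasing order of $\mu(A_t(x))$. Put
$$
\alpha_t=\frac1t\sum_{s\le t}m_s,\qquad \xi_t=e_x-\alpha_t.
$$
The form (2) is the same for all the posteriors, and $\|\xi_t\|_x^2\le2$. For $t\ge2$, we have $m_t-\alpha_t=(t-1)(\xi_{t-1}-\xi_t)$. Applying (8) to $\alpha_t$ gives
$$
\frac\delta2-\frac2t\sum_{s\le t}u_{st}(x)
\le(t-1)\langle\xi_t,\xi_{t-1}-\xi_t\rangle_x
\le\frac{t-1}2\bigl(\|\xi_{t-1}\|_x^2-\|\xi_t\|_x^2\bigr).
$$
For an integer $1\le r<k$, divide by $t-1$ and sum over $r<t\le k$. This yields
$$
\frac\delta2\log\frac kr\le1+\frac{2U(x)}{r^2}.
$$

Let $\rho=e^{-4/\delta}$. If $\rho k\ge1$, take $r=\lfloor\rho k\rfloor$. The left side is then at least $2$, so
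$$
U(x)\ge r^2/2\ge\rho^2k^2/8.
$$
If $0<\rho k<1$, the same final bound follows from $U(x)\ge u_{11}(x)\ge b$. It is trivial for $k=0$.

Since $\mathbb E\,k(X)\ge\delta n$, Jensen's inequality gives $\mathbb E\,U(X)\ge\rho^2\delta^2n^2/8$. Together with (7), this proves (6). ∎

### A.4 Proof of Theorem 5

**Recovery.** Write $P=p(x)$, $Q=p(x')$ and $w_i=(P_i+Q_i)/2$. By (2),
$$
\Delta(x,x')=\sum_iw_i\sum_{S\in\mathcal S_i}(P(S)-Q(S))^2.
$$
If the Bayes labels agree, every inner sum is below $2/9$ by (5).

Otherwise, suppose $P_1,Q_2>2/3$. Put
$$
m=P_1+Q_2-1>\tfrac13,\qquad \eta=1-P_1-P_2,\qquad\eta'=1-Q_1-Q_2.
$$
For $i=1$, the sphere $\{1\}$ has $P_1-Q_1=m+\eta'$. The sphere $S$ containing $2$ has $Q(S)-P(S)\ge m$. The inner sum therefore exceeds $2/9+2\eta'/3$. Likewise, the inner sum for $i=2$ exceeds $2/9+2\eta/3$.

Since $w_1,w_2>1/3$ and $w_1+w_2=1-(\eta+\eta')/2$,
$$
\Delta(x,x')>\frac29-\frac{\eta+\eta'}9+\frac{2(\eta+\eta')}9\ge\frac29.
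$$
Empirical frequencies estimate $\Delta$ consistently. Grouping features at threshold $2/9$ proves the first assertion.

**Sharpness.** Let $\mu$ be uniform on $\{x,x'\}$. For a fixed first feature, we list the law in the order $(x,x),(x,x'),(x',x),(x',x')$ of the other two.

The first model has two classes, with posteriors $(2/3,1/3)$ at $x$ and $(1/3,2/3)$ at $x'$. Its law is
$$
27F(x,\cdot,\cdot)=(6,9,6,6),\qquad27F(x',\cdot,\cdot)=(6,6,9,6).
$$

The second model has classes $o,c,a_1,\dots,a_M$. Both features give probability $2/3$ to $o$. The remaining probability is uniform on the $a_i$ at $x$, and lies on $c$ at $x'$. Set
$$
d(o,a_i)=1,\qquad d(o,c)=d(a_i,a_j)=2\ \ (i\ne j),\qquad d(a_i,c)=3.
$$
Call its law $F_M$. The class $o$ ranks the three groups as $(o,a,c)$. So does each $a_i$, apart from its own mass, which vanishes as $M\to\infty$. This ranking gives comparison probabilities $(2,3,2,2)/9$. The class $c$ ranks the groups as $(c,o,a)$, which gives $(2,0,5,2)/9$. Averaging over the first label shows that $F_M\to F$.

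We now make the two laws exactly equal. Choose laws $K_1,\dots,K_r$ of symmetric models on $\{x,x'\}$ that form a basis for the linear span of all such laws. Fix $0<\eta\le1/4$ with $2(1-\eta)/3\ge b$.

Give either main model weight $1-\eta$. Add the models $K_j$ as blocks of weights $w_1,\dots,w_r$, and add two single-class blocks of weights $w_{r+1},w_{r+2}$. With $\psi(u)=u^2(1-u)$, consider
$$
\Psi(w)=\Bigl(\sum_{j\le r}w_j^3K_j,\ \sum_{j\le r+2}w_j,\ \sum_{j\le r+2}\psi(w_j)\Bigr).
$$
Fix a positive $w$ of total mass $\eta$ with $w_{r+1}\ne w_{r+2}$. In the basis $K_j$, the Jacobian of $\Psi$ is block triangular. It is invertible because $\psi'$ is injective on $(0,1/3)$. For large $M$, the inverse function theorem therefore gives a positive $w'$ with
$$
\Psi(w')=\Psi(w)+\bigl((1-\eta)^3(F-F_M),0,0\bigr).
$$
By (1), the first model padded with $w$ and the second padded with $w'$ have the same law. Join their class sets as blocks to obtain one dissimilarity and two equivalent posteriors.

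Both posteriors have top probability $2(1-\eta)/3$ at both features. A constant classifier has accuracy at most $(1-\eta)/2$ under the first. A nonconstant classifier has accuracy at most $(1-\eta)/2$ under the second.

A learner's output has the same distribution under both, and is of one of these two kinds with probability at least $1/2$. Its expected shortfall on the corresponding posterior is at least $(1-\eta)/12\ge1/16$. ∎

### A.5 Proof of Proposition 6

Let $J_h=\mathbb E[e_{h(X)}p(X)^\top]$ be the confusion matrix, and let $\|\cdot\|_*$ denote the sum of singular values. We first show that
$$
\|J_h\|_*^2\le\operatorname{acc}_p(h). \tag{9}
$$

Duality for the assignment problem (Kuhn, 1955) gives $u_a,v_c\ge0$ with $(J_h)_{ac}\le u_a+v_c$ and $\sum u_a+\sum v_c=\operatorname{acc}_p(h)$. Split $J_h=J'+J''$ with $0\le J'_{ac}\le u_a$ and $0\le J''_{ac}\le v_c$.

Let $r_a$ be the row sums of $J'$ and $s_c$ the column sums of $J''$. Together these sum to one. Decompose $J'$ into rows and $J''$ into columns. Then
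$$
\|J_h\|_*\le\sum_a\sqrt{u_ar_a}+\sum_c\sqrt{v_cs_c}\le\sqrt{\operatorname{acc}_p(h)},
$$
which proves (9).

Pairwise similarity determines $\langle p(x),p(x')\rangle$. By (2), so does triplet comparison under a tie-free $d$. These inner products determine $J_hJ_h^\top$, and hence $\|J_h\|_*$. Choose $h$ to maximize this norm. For a Bayes classifier $h^*$,
$$
\|J_h\|_*\ge\|J_{h^*}\|_*\ge\operatorname{tr}J_{h^*}=B(p).
$$
Equation (9) and Lemma 8 give the first two claims.

For the 0–1 distance,
$$
F_p(x_1,x_2,x_3)-F_p(x_1,x_3,x_2)=\langle p(x_1),p(x_2)-p(x_3)\rangle.
$$
Put $\bar p=\mathbb E\,p(X)$. Averaging over $x_3$ and centring in $x_1$ determines the inner products of the vectors $p(x)-\bar p$. We may therefore choose $h$ to maximize the nuclear norm of $J_h-\mathbb E[e_{h(X)}]\bar p^\top$.

Let $m=\max_c\bar p_c$, which is the accuracy of a constant classifier. Taking the trace at $h^*$ shows that the maximum is at least $B(p)-m$. The subtracted rank-one matrix has nuclear norm at most $\sqrt m$. By (9),
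$$
\sqrt{\operatorname{acc}_p(h)}+2\sqrt m\ge B(p).
$$
Return $h$ with probability $1/3$ and a constant classifier otherwise. Jensen's inequality gives expected accuracy at least $B(p)^2/9$, and Lemma 8 applies. ∎

### A.6 Proof of Theorem 7

Define a symmetric $\rho$ on $\mathbb Z_5$, with zero diagonal, by giving the values $1,\dots,10$ to the pairs
$$
01,\ 23,\ 02,\ 13,\ 12,\ 34,\ 14,\ 04,\ 24,\ 03
$$
in this order. The rankings from $0,\dots,4$, nearest first, are
$$
(0,1,2,4,3),\quad(1,0,3,2,4),\quad(2,3,0,1,4),\quad(3,2,1,4,0),\quad(4,3,1,0,2).
$$
Put $s_{ab}=-1$ if $b-a=\pm1$ modulo $5$, and $s_{ab}=1$ otherwise. Along each ranking, these signs are $+,-,+,-,+$.

The classes are $(a,\sigma)\in\mathbb Z_5\times\{-1,1\}$. Define
$$
d((a,\sigma),(b,\tau))=\rho(a,b)+11\,[\sigma\tau s_{ab}=-1],\qquad v_{(a,\sigma)}=\sigma.
$$
This dissimilarity is symmetric and tie-free. The class $(a,\sigma)$ first ranks the five classes $(b,\sigma s_{ab})$ in the order given by $\rho(a,\cdot)$. It then ranks the other five in the same order. Consequently, $v$ alternates in sign along the ranking from any class $i$, starting with $v_i$.

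Writing $T_{ijk}=[d(i,j)<d(i,k)]$, alternation gives
$$
\sum_kT_{ijk}v_k=-\frac{v_i+v_j}2,\qquad\sum_jT_{ijk}v_j=\frac{v_i-v_k}2. \tag{10}
$$

Let $N_a$ be the first half of the ranking from $(a,1)$. The ranking from $(a,-1)$ exchanges the two halves and preserves their internal orders. Thus
$$
T_{(a,1),j,k}-T_{(a,-1),j,k}=[j\in N_a]-[k\in N_a].
$$
A positive class lies in three of the sets $N_a$, and a negative class lies in two. Summing over $a$ yields
$$
\sum_iT_{ijk}v_i=\frac{v_j-v_k}2. \tag{11}
$$

Regard $T$ as a trilinear form. By (10) and (11), it vanishes when one argument is $v$ and the other two are orthogonal to $v$. Also $T(v,v,v)=0$, because $v$ has zero sum.

The matrix $A$ negates $v$ and fixes $v^\perp$. Expand each argument along $\mathbb Rv\oplus v^\perp$. All terms whose sign $A$ would change are zero, so $F_{Ap}=F_p$.

For the last assertion, choose classes $i,j$ with $v_i=1$ and $v_j=-1$. Take the eleven features $x=e_1,\dots,e_{10}$ and $x=v+e_i+e_j$. Put
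$$
p(x)=\tfrac1{10}\mathbf1+\tfrac1{20}(x-\bar x\mathbf1),
$$
where $\bar x$ is the average coordinate of $x$. The same formula with $Ax$ in place of $x$ gives $Ap(x)$.

All these vectors sum to one and have entries at least $1/25$. The first ten vectors $p(x)$ are linearly independent, so both posteriors have full rank. Under both, the unique Bayes label of $e_c$ is $c$. The last feature has unique Bayes label $i$ under $p$, and $j$ under $Ap$, because
$$
A(v+e_i+e_j)=-v+e_i+e_j.
$$
A permutation matching the first ten labels must be the identity, and it fails on the eleventh. ∎
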